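# Recommendations as Correlated Treatments: Optimal Learning from Dependent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for propensity-scored recommenders usually assume that each rating is revealed by its own coin flip. We remove this assumption from the bound of Schnabel et al. (2016). Observations may depend on each other in unknown ways within overlapping groups, such as all entries of a user and all entries of an item. We give an explicit bound for a trimmed form of propensity-scored risk minimization. When each entry lies in a bounded number of groups, the bound is minimax optimal up to constants for every group structure and every matrix of estimated propensities at most 1/2. This holds jointly in the class size, the confidence level and the propensity errors. Any learner that does not know the groups can be worse by an unbounded factor.

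## 1 Introduction

Ratings tend to arrive together. A user who opens an app rates several items in one session, and a promoted item reaches many users at once. Marginal propensities record neither effect.

Schnabel et al. (2016, Theorems 4.2 and 5.2) analyzed Empirical Risk Minimization (ERM) with Inverse Propensity Scoring (IPS) for independent observations. Consider $N$ entries, true and estimated propensities $P$ and $\hat P$, losses in $[0,\Delta]$ and a finite class $\mathcal H$. They showed that with probability $1-\eta$,

$$
R(\hat Y^{ERM})\le \hat R_{IPS}(\hat Y^{ERM})+\frac{\Delta}{N}\sum_j\Big|1-\frac{P_j}{\hat P_j}\Big|+\frac{\Delta}{N}\sqrt{\frac L2\sum_j\frac1{\hat P_j^2}},\qquad L=\log\frac{2|\mathcal H|}{\eta}. \tag{1}
$$

Without independence this inequality is false. We find its replacement by giving each entry a *load*, which measures how much inverse-propensity weight can arrive together with it.

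The paper makes four contributions. First, we prove a generalization bound under overlapping dependence for ERM that discards entries of high load (Theorem 4.2). Second, we prove a matching lower bound for each group structure and propensity matrix (Theorem 5.1). Third, we show that no learner that is ignorant of the groups attains this rate (Proposition 5.2). Fourth, when dependence comes from shared random sources, we determine the rate within a factor $O(\log N)$ with no restriction on overlap (Theorem 5.3).

## 2 Related Work

Later versions of (1) cover doubly robust, stabilized, multiply robust and balancing estimators (Wang et al., 2019; Li et al., 2023a,b, 2024). Their concentration arguments use independent observations. In that setting, second-moment bounds for weighted ERM are known (Cortes et al., 2010). So are the idea of trimming small propensities (Crump et al., 2009) and the minimax optimality of a related switching rule for bandit evaluation (Ma et al., 2022). We claim no novelty for these ideas.

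Learning with a dependency graph is commonly analyzed with the inequalities of Janson (2004), as in Usunier et al. (2005) and Ralaivola et al. (2010). The resulting bounds divide the sample size by the fractional chromatic number, so one large group penalizes every entry. Our bound charges each entry separately, and we prove that these charges are necessary. The differential inequality behind our tail bound is in the style of Stein's method (Chatterjee, 2007) and of Suen's inequality (Janson, 1998). Theorem 5.3 uses Finner's (1992) inequality and the harmonic bound for greedy set cover (Lovász, 1975). Our lower bounds build on the methods of Assouad and Le Cam (see Tsybakov, 2009).

In survey sampling, Clémençon et al. (2016) bound the risk of weighted ERM under rejective sampling. Chen et al. (2020) optimize weights when the joint law of the sample is available. Aronow and Lopatto (2026) show that the midpoint-centered IPS estimator, whose centering we use, is minimax among unbiased estimators under pairwise independence. Karwa and Airoldi (2026) extend this, at the level of rates, to bounded positive dependence. We instead study selection among many hypotheses when the joint law is unknown and the marginals may be wrong.

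## 3 Performance Estimation under Dependent Observations

Index the $N=UI$ user-item pairs by $j$. The rating matrix $Y$ is fixed, $O_j\in\{0,1\}$ indicates that $Y_j$ is observed, and $P_j=\Pr(O_j=1)$. The law of $O$ may depend on $Y$. The loss $\delta_j(Y,\hat Y)\in[0,\Delta]$ is determined by $Y_j$ and $\hat Y$, and the risk is $R(\hat Y)=N^{-1}\sum_j\delta_j(Y,\hat Y)$. As in (1), the estimates $\hat P_j\in(0,1]$ are treated as fixed. We write

$$\gamma_j=|1-P_j/\hat P_j|.$$

A small example shows what dependence changes. A campaign runs with probability $p$ and, if it runs, reveals a set of $n$ entries. Every other entry is revealed independently with probability $p$. If $n=N$, then with probability $1-p$ the IPS estimate is zero whatever the risk, so (1) fails. If $n\ll N$, the campaign can move the IPS estimate by $\Delta n/(pN)$, whereas ignoring its entries costs at most $\Delta n/N$. Yet all propensities are equal, so a threshold on propensities cannot single these entries out.

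### 3.1 Dependence Model

Let $\mathcal G$ be a family of sets of entries, called *groups*. Each entry lies in at least one and at most $r$ groups. Write $j\sim k$ if $j$ and $k$ share a group. In particular, $j\sim j$.

**Definition 3.1 (Group Dependence).** The observations are *$\mathcal G$-dependent* if $(O_j)_{j\in J}$ and $(O_k)_{k\in J'}$ are independent whenever no $j\in J$ and $k\in J'$ satisfy $j\sim k$.

Singleton groups give the model behind (1). Disjoint sessions give $r=1$. All rows together with all columns give $r=2$, and then the matrix need not split into independent blocks at all.

### 3.2 Load-Trimmed Estimator

Define the *load* of entry $j$ as

$$\kappa_j=\sum_{k\sim j}\frac1{\max(\hat P_j,\hat P_k)}.$$

For a threshold $t\ge0$, retain the entries $K_t=\{j:\kappa_j\le t\}$ and set

$$
\hat R_t(\hat Y)=\frac\Delta2+\frac1N\sum_{j\in K_t:\,O_j=1}\frac{\delta_j(Y,\hat Y)-\Delta/2}{\hat P_j}.
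$$

Its error is governed by the continuous, nonincreasing function

$$F(t)=\sum_j\min(1,\kappa_j/t),\qquad F(0)=N.$$

**Proposition 3.2 (Tail Bound under Group Dependence).** Let the observations be $\mathcal G$-dependent. For any $\hat Y$, $t\ge0$ and $L>0$, with probability at least $1-2e^{-L}$,

$$
|\hat R_t(\hat Y)-R(\hat Y)|\le\frac\Delta N\sum_{j\in K_t}\gamma_j+\frac{\Delta}{2N}\big(F(t)+5rtL\big).
$$

All proofs are in the appendix.

## 4 Load-Trimmed Recommendation Learning

Optimizing the threshold leads to

$$\Gamma(L)=\min_{t\ge0}\{F(t)+tL\}.$$

The function $\Gamma$ is nondecreasing. For any positive loads and any $a\ge1$,

$$
\Gamma(L)\le\min\Big\{N,\;2\sqrt{L\textstyle\sum_j\kappa_j}\Big\},\qquad \Gamma(aL)\le\sqrt a\,\Gamma(L). \tag{2}
$$

The first inequality follows from $F(0)=N$ and $F(t)\le\sum_j\kappa_j/t$. The second follows from $F(t/\sqrt a)\le\sqrt aF(t)$.

**Definition 4.1 (Load-Trimmed ERM).** Given $\mathcal H$ and $\eta\in(0,1)$, let $L=\log(2|\mathcal H|/\eta)$ and let $t$ minimize $F(t)+5rtL$. Output any $\hat Y^{LT}\in\arg\min_{\hat Y\in\mathcal H}\hat R_t(\hat Y)$.

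Centering does not affect the minimizer, so training is ordinary IPS training on $K_t$. It requires neither the joint law of $O$ nor the errors $\gamma_j$.

**Theorem 4.2 (Generalization Error Bound under Dependence and Inaccurate Propensities).** For any finite $\mathcal H$, any loss in $[0,\Delta]$ and any $\mathcal G$-dependent observations, with probability at least $1-\eta$ both of the following hold:

$$
R(\hat Y^{LT})\le\hat R_t(\hat Y^{LT})+\frac\Delta N\sum_{j\in K_t}\gamma_j+\frac{\Delta}{2N}\Gamma(5rL), \tag{3}
$$

$$
R(\hat Y^{LT})-\min_{\hat Y\in\mathcal H}R(\hat Y)\le\frac\Delta N\Big(2\sum_j\gamma_j+\sqrt{5r}\,\Gamma(L)\Big). \tag{4}
$$

**Independent entries.** Here $r=1$ and $\kappa_j=1/\hat P_j$. The propensity-error term in (3) is at most that in (1). By (2), the last term of (3) is at most $\sqrt{10\max_j\hat P_j}$ times the last term of (1).

**Dependence along users and items.** Let $\Gamma_{\rm row}$ and $\Gamma_{\rm col}$ refer to row groups alone and column groups alone. With both kinds of groups, each load lies between the maximum and the sum of its two one-way loads. Using the larger of the two optimal thresholds gives

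$$\max(\Gamma_{\rm row},\Gamma_{\rm col})\le\Gamma\le\Gamma_{\rm row}+\Gamma_{\rm col}.$$

Thus the two kinds of dependence together cost only a constant factor more than the worse one alone. For uniform propensities $p$,

$$\Gamma(L)/N=\min\Big\{1,\;2\sqrt{L(U+I-1)/(pUI)}\Big\}.$$

## 5 Optimality

### 5.1 Can any learner do better?

Fix $\mathcal G$, $\hat P$ and tolerances $\bar\gamma_j\in[0,1]$. Call a law of $O$ *admissible* if it is $\mathcal G$-dependent and $\gamma_j\le\bar\gamma_j$ for all $j$. Scale ratings and predictions to $[-1,1]$. Let the loss be either the absolute error $\Delta|Y_j-\hat Y_j|/2$ or the squared error $\Delta(Y_j-\hat Y_j)^2/4$.

A learner knows $\mathcal G,\hat P,\bar\gamma$ and $\mathcal H$. It sees $O$ and the observed ratings, and it outputs a member of $\mathcal H$, possibly at random. For a given $\mathcal H$, take the infimum of all $\epsilon$ such that some learner has excess risk at most $\epsilon$ with probability at least $1-\eta$, for every $Y$ and every admissible law. Let $\mathcal E(M,\eta)$ be the supremum of this quantity over classes with $|\mathcal H|\le M$.

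**Theorem 5.1 (Minimax Excess Risk).** There is an absolute constant $c>0$ with the following property. For every $\mathcal G$, every $\hat P\in(0,1/2]^N$, every $\bar\gamma\in[0,1]^N$, every $M\ge2$ and every $\eta\in(0,1/16]$, with $L=\log(2M/\eta)$,

$$
c\,\frac\Delta N\Big(\sum_j\bar\gamma_j+\frac{\Gamma(L)}r\Big)\;\le\;\mathcal E(M,\eta)\;\le\;\frac\Delta N\Big(2\sum_j\bar\gamma_j+\sqrt{5r}\,\Gamma(L)\Big).
$$

The theorem needs no bound on group sizes, no lower bound on propensities and no large-sample condition. The proof gives $c=10^{-6}$, which we have not optimized.

### 5.2 Must the learner know the groups?

Return to the campaign example. The campaign set $B$ is one group, all other entries are singleton groups, and $P_j=\hat P_j=p$. Let $\mathcal H$ consist of the two constant matrices $\pm1$, with either loss from Section 5.1.

**Proposition 5.2 (Cost of Not Knowing the Groups).** Fix $p\in(0,1/4]$. Let $\eta=p/8$, $L=\log(4/\eta)$ and $\beta=\sqrt{L/(pN)}$, with $N$ sufficiently large.

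1. Whenever $|B|\le2\beta N$, load-trimmed ERM has excess risk at most $9\Delta\beta$ with probability at least $1-\eta$.
2. For every learner that is not given $B$, there are $Y$ and $B$ with $|B|\le2\beta N$ for which its excess risk is at least $3\Delta\beta/(8p)$ with probability at least $2\eta$.

Clipping, self-normalization, imputation and variance penalties therefore all lose a factor of order $1/p$ here unless they are given information about $B$.

### 5.3 What if entries lie in many groups?

Call the observations *source-generated* if there are independent random variables $(\xi_G)_{G\in\mathcal G}$ such that each $O_j$ is a function of $(\xi_G)_{G\ni j}$. This implies $\mathcal G$-dependence. For such observations, a different choice of loads removes $r$ from the bounds.

The *level* of $j$ is the integer $s\ge0$ with $2^{-s-1}<\hat P_j\le2^{-s}$. A *cell partition* $\mathcal C$ divides the entries into cells, each contained in one group and one level. A cell $C$ of level $s$ has size $n_C$ and rate $q_C=2^{-s}$. Give each of its entries the load $\kappa^{\mathcal C}_j=n_C/q_C$, and define $F_{\mathcal C}$ and $\Gamma_{\mathcal C}$ from these loads as before.

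The *greedy* partition is built level by level. At each step, choose a group with the most unassigned entries of that level, and make those entries a cell.

**Theorem 5.3 (Unrestricted Overlap).** Let $\mathcal C$ be the greedy partition and let $\ell=1+\log_2N$. Under the conditions of Theorem 5.1, with admissible laws required to be source-generated,

$$
c\,\frac\Delta N\Big(\sum_j\bar\gamma_j+\Gamma_{\mathcal C}(L)\Big)\le\mathcal E(M,\eta)\le\frac\Delta N\Big(2\sum_j\bar\gamma_j+\sqrt2\,\ell\,\Gamma_{\mathcal C}(L)\Big).
$$

The upper bound is attained by Definition 4.1 with the loads $\kappa^{\mathcal C}$ and with $2\ell^2$ in place of $5r$.

## 6 Conclusions

Propensity-scored ERM remains optimal under unknown dependence within groups, provided it discards entries according to their load. The loads depend only on the groups and the estimated propensities, so existing IPS training procedures can be reused.

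The optimality statements concern the worst class of a given size, learners that select from that class, and estimated propensities at most $1/2$. Particular classes, or knowledge of the joint law of the observations, may allow smaller error.

## Appendix

### A. Proofs of Proposition 3.2 and Theorem 4.2

If $t=0$, then $\hat R_t=\Delta/2$ and the proposition is immediate. Let $t>0$ and $K=K_t$, and put

$$x_j=2\delta_j/\Delta-1\in[-1,1],\qquad X_j=O_jx_j/\hat P_j,\qquad S=\sum_{j\in K}X_j.$$

Then

$$
\hat R_t-R=\frac{\Delta}{2N}\Big(S-\sum_jx_j\Big),\qquad
\Big|\mathbb ES-\sum_jx_j\Big|\le\sum_{j\in K}\gamma_j+N-|K|. \tag{5}
$$

**Local sums are bounded.** Suppose a group $G$ meets $K$, and let $j^*$ minimize $\hat P_j$ over $G\cap K$. Then

$$\sum_{k\in G\cap K}\frac1{\hat P_k}=\sum_{k\in G\cap K}\frac1{\max(\hat P_{j^*},\hat P_k)}\le\kappa_{j^*}\le t.$$

Hence $\sum_{k\in K,\,k\sim j}|X_k|\le rt$ for every $j$.

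**A differential inequality.** In this step all indices range over $K$. Let $S_j=\sum_{k\sim j}X_k$, and let $T_{jk}$ be the sum of the $X_l$ with $l\not\sim j$ and $l\not\sim k$. Both $S$ and $S-S_j$ lie within $2rt$ of $T_{jk}$. Moreover, $X_j$ is independent of $S-S_j$, and $(X_j,X_k)$ is independent of $T_{jk}$. For $\lambda\ge0$, the mean value theorem therefore gives

$$
\begin{aligned}
\mathbb E\big[(X_j-\mathbb EX_j)e^{\lambda S}\big]
&=\mathbb E\big[(X_j-\mathbb EX_j)(e^{\lambda S}-e^{\lambda(S-S_j)})\big]\\
&\le\lambda e^{2\lambda rt}\sum_{k\sim j}\mathbb E\big[|X_j-\mathbb EX_j|\,|X_k|\big]\;\mathbb Ee^{\lambda T_{jk}}\\
&\le\lambda e^{4\lambda rt}\;\mathbb Ee^{\lambda S}\sum_{k\sim j}\mathbb E\big[|X_j-\mathbb EX_j|\,|X_k|\big].
\end{aligned}
$$

We also have

$$\mathbb E[|O_j-P_j|O_k]\le\min(2P_j,P_k)\le2(1+\gamma_j+\gamma_k)\min(\hat P_j,\hat P_k).$$

Dividing by $\hat P_j\hat P_k$ and summing over ordered pairs $j\sim k$ gives at most $2W$, where $W=\sum_{j\in K}(1+2\gamma_j)\kappa_j$.

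Thus $\psi(\lambda)=\log\mathbb Ee^{\lambda(S-\mathbb ES)}$ satisfies $\psi'(\lambda)\le2\lambda e^{4\lambda rt}W$. Integrating gives $\psi(\lambda)\le\lambda^2e^{4\lambda rt}W$. Take $\lambda=1/(5rt)$. Since $e^{4/5}\le5/2$ and $\kappa_j\le t$ on $K$,

$$
\frac{\psi(\lambda)}\lambda\le\sum_{j\in K}\frac{\kappa_j}t+\sum_{j\in K}\gamma_j. \tag{6}
$$

**Conclusion.** Apply Chernoff's bound to $x$ and to $-x$. With probability at least $1-2e^{-L}$, the deviation $|S-\mathbb ES|$ is at most the right side of (6) plus $L/\lambda=5rtL$. Since $F(t)=N-|K|+\sum_{j\in K}\kappa_j/t$, combining this with (5) proves Proposition 3.2.

A union bound makes the proposition hold for all $\hat Y\in\mathcal H$ with probability $1-\eta$, which gives (3). The excess risk of an empirical minimizer is at most twice the uniform deviation. Together with (2), this gives (4). ∎

### B. Proof of Theorem 5.1

The upper bound is (4). The lower bound uses three lemmas, all under the hypotheses of the theorem. We put priors on $Y$ and on the law of $O$. If a learner fails with probability greater than $\eta$ under a prior, it does so on some fixed instance.

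For both losses, predicting $-1$ instead of $+1$ at entry $j$ increases the loss by exactly $\Delta Y_j$.

**Lemma B.1.** Every cell partition satisfies $\mathcal E(M,\eta)\ge\Delta\Gamma_{\mathcal C}(L)/(7200N)$.

*Proof.* Open each cell $C$ independently with probability $q_C\le1/2$. In an open cell, reveal each entry independently with probability $\hat P_j/q_C$. Closed cells reveal nothing. This law is source-generated and has $P=\hat P$. We may tell the learner which cells are open and all the ratings in them.

*Bins.* Fix an integer $d\ge1$, and choose $t>0$ with $F_{\mathcal C}(t)=td$. Then $\Gamma_{\mathcal C}(d)\le2td$. Put $u_C=\min\{1,n_C/(q_Ct)\}$. We have

$$\sum_Cn_Cu_C=td,\qquad q_Cu_C^2\le\min\{1/2,\;n_Cu_C/t\}.$$

The weights $q_Cu_C^2$ therefore sum to at most $d$. Place the cells one at a time into the currently lightest of $d$ bins. Each bin ends with weight at most $3/2$. Discard empty bins and put $\theta_C=u_C/25$.

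*Ratings.* Draw independent variables $\varepsilon_C$ with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Given a sign $\sigma_b$ for bin $b$, give every entry of a cell $C\in b$ the rating

$$
Y_j=\frac13\Big(\sigma_b\theta_C+\varepsilon_C-\frac{\sum_{D\in b}n_D\varepsilon_D}{\sum_{D\in b}n_D}\Big)\in[-1,1]. \tag{7}
$$

The ratings in the bin sum to exactly $\sigma_bm_b/3$, where $m_b=\sum_{C\in b}n_C\theta_C$. Predicting the wrong sign on bin $b$ adds $\Delta m_b/(3N)$ to the risk. Predicting the wrong sign on all bins adds

$$Z_{\max}=\frac{\Delta td}{75N}.$$

*The sign of a bin is hard to detect.* Let $A$ be the set of open cells in $b$. Consider the event

$$\sum_{C\in A}n_C^2\le\sum_{C\in b\setminus A}n_C^2. \tag{8}$$

If every $q_C$ equals $1/2$, this event has probability at least $1/2$ by symmetry. Lowering the rates only increases its probability.

Fix $A$ satisfying (8), so that $b\setminus A$ is nonempty. Define

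$$
v_C=2\theta_C\quad(C\in A),\qquad
v_C=-2n_C\frac{\sum_{D\in A}n_D\theta_D}{\sum_{D\in b\setminus A}n_D^2}\quad(C\in b\setminus A).
$$

Then $\sum_{C\in b}n_Cv_C=0$. Consequently, formula (7) gives the same ratings on $A$ for $(\sigma_b,\varepsilon)=(+1,\varepsilon)$ as for $(-1,\varepsilon+v)$. By Cauchy–Schwarz and (8), $\|v\|_2^2\le8\sum_{C\in A}\theta_C^2$.

The function $\sqrt f$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence

$$\int\big(\sqrt{f(z+a)}-\sqrt{f(z)}\big)^2dz\le\pi^2a^2/4\qquad\text{for all }a.$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the laws of $\varepsilon$ and $\varepsilon+v$ are within $\pi\|v\|_2/2$ in total variation.

The law of $A$ does not depend on $\sigma_b$. Averaging over $A$ and using Jensen's inequality, the total variation distance between the bin's data under the two signs is at most

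$$
\frac12+\pi\sqrt{2\sum_{C\in b}q_C\theta_C^2}\le\frac12+\frac{\pi\sqrt3}{25}<\frac34. \tag{9}
$$

*Dependence on $M$.* Take $d=d_1=\lfloor\log_2M\rfloor$ and independent uniform signs. Let $\mathcal H$ consist of all sign matrices that are constant on bins. The data from different bins are independent, so by (9) any learner gets each sign wrong with probability at least $1/8$. Its excess risk $Z\in[0,Z_{\max}]$ has mean at least $Z_{\max}/8$. Therefore $\Pr(Z>Z_{\max}/16)\ge1/15>\eta$.

*Dependence on $\eta$.* Take $d=d_2=\lfloor\log_4(1/(4\eta))\rfloor\ge1$ and give all bins one common uniform sign. Let $\mathcal H$ consist of the two constant sign matrices. The overlap $1-\mathrm{TV}$ of two product laws is at least the product of the overlaps of their factors. By (9), any learner has $Z=Z_{\max}$ with probability at least $4^{-d}/2>\eta$.

Use the construction with $d=\max(d_1,d_2)$. Then $L\le3(d+2)\log2\le9d$, so (2) gives $\Gamma_{\mathcal C}(L)\le3\Gamma_{\mathcal C}(d)\le6td$. Finally,

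$$\mathcal E(M,\eta)\ge\frac{Z_{\max}}{16}=\frac{\Delta td}{1200N}\ge\frac{\Delta\Gamma_{\mathcal C}(L)}{7200N}.\qquad∎$$

**Lemma B.2.** Some cell partition satisfies $\Gamma_{\mathcal C}(L)\ge\Gamma(L)/(52r)$.

*Proof.* Choose $t>0$ with $F(t)=tL$, so that $\Gamma(L)\le2tL$. Let $n_{G,s}$ be the number of level-$s$ entries in $G$, and put $h_s(n,t)=\min(n,n^22^s/t)$. We first show that

$$F(t)\le13\sum_{G,s}h_s(n_{G,s},t). \tag{10}$$

Let $\kappa_{G,j}=\sum_{k\in G}1/\max(\hat P_j,\hat P_k)$. Since $\kappa_j\le\sum_{G\ni j}\kappa_{G,j}$, it suffices to bound $\sum_{j\in G}\min(1,\kappa_{G,j}/t)$ for each group.

Fix $G$ and write $n_s=n_{G,s}$. An entry of level $s$ has $\kappa_{G,j}\le2\sum_{s'}n_{s'}2^{\min(s,s')}$. Call level $s$ *heavy* if $n_s2^s>t$, and *light* otherwise. Put

$$T=\sum_{s\text{ heavy}}n_s,\qquad V=\sum_{s\text{ light}}n_s^22^s/t,$$

so that $\sum_sh_s(n_s,t)=T+V$. Then

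$$
\sum_{j\in G}\min(1,\kappa_{G,j}/t)\le T+\frac2t\sum_{s,s'\text{ light}}n_sn_{s'}2^{\min(s,s')}+\sum_{s\text{ light}}n_s\min(1,w_s),
$$

where $w_s=2^{s+1}T/t$.

For the middle term, write $2^{\min(s,s')}=2^{s/2}2^{s'/2}2^{-|s-s'|/2}$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, the inequality $2ab\le a^2+b^2$ bounds this term by $12V$.

The last term vanishes if $T=0$. Otherwise, the arithmetic-geometric mean inequality gives

$$
n_s\min(1,w_s)\le\frac{n_s^22^s}t+\frac{t2^{-s}}4\min(1,w_s)^2=\frac{n_s^22^s}t+\frac T2\min(w_s,1/w_s).
$$

The numbers $w_s$ double with $s$, so $\sum_s\min(w_s,1/w_s)\le4$. The last term is thus at most $V+2T$. The total is at most $3T+13V$, which proves (10).

Now let each entry choose one of its groups uniformly at random. Let $C_{G,s}$ be the set of level-$s$ entries that chose $G$. The nonempty sets form a cell partition, and $\mathbb E|C_{G,s}|\ge n_{G,s}/r$.

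For $\tau>0$, the function $n\mapsto n^2/(n+\tau2^{-s})$ is increasing and convex, and it lies between $h_s(n,\tau)/2$ and $h_s(n,\tau)$. Jensen's inequality with $\tau=t/r$, followed by (10), gives

$$
\mathbb EF_{\mathcal C}(t/r)\ge\frac12\sum_{G,s}h_s(n_{G,s}/r,\,t/r)=\frac1{2r}\sum_{G,s}h_s(n_{G,s},t)\ge\frac{tL}{26r}.
$$

Fix a partition that attains at least this expectation. Since $F_{\mathcal C}$ is nonincreasing,

$$\Gamma_{\mathcal C}(L)\ge\min\{F_{\mathcal C}(t/r),\,tL/r\}\ge\frac{tL}{26r}\ge\frac{\Gamma(L)}{52r}.\qquad∎$$

**Lemma B.3.** With $g=\sum_j\bar\gamma_j$, we have $\mathcal E(M,\eta)\ge\Delta g/(28800N)$.

*Proof.* The partition into singletons has all loads at least $2$, and $L\ge1$. It therefore has $\Gamma_{\mathcal C}(L)\ge\min(N,2\sqrt{2N})\ge\sqrt N$. If $g\le4\sqrt N$, the claim follows from Lemma B.1.

Otherwise, draw a uniform sign $\sigma$. Independently for each $j$, set $Y_j=\sigma$ with probability $(1+\bar\gamma_j)/2$ and $Y_j=-\sigma$ otherwise. Reveal entries independently with $P_j=\hat P_j(1-\bar\gamma_j\sigma Y_j)$. Each such law is admissible.

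At entry $j$, each of the two rating values is observed with probability $\hat P_j(1-\bar\gamma_j^2)/2$. The data are therefore independent of $\sigma$. A learner choosing between the two constant sign matrices outputs $-\sigma$ with probability $1/2$.

By Chebyshev's inequality, $\Pr(\sigma\sum_jY_j<g/2)\le4N/g^2\le1/4$. So the excess risk is at least $\Delta g/(2N)$ with probability at least $1/4>\eta$. ∎

Lemmas B.1 and B.2 give $\mathcal E(M,\eta)\ge\Delta\Gamma(L)/(374400\,rN)$. Averaging this with Lemma B.3 proves Theorem 5.1 with $c=10^{-6}$. ∎

### C. Proof of Proposition 5.2

Entries outside $B$ have load $1/p$. Thus $\Gamma(L)\le|B|+2\sqrt{NL/p}\le4\beta N$, and (4) proves part 1.

For part 2, let $\theta=\beta(1-p)/p\ge3\beta/(4p)$ and draw a uniform sign $\sigma$. Independently give each entry one of three types:

- rating $\sigma$ and outside $B$, with probability $(1+\theta)/2$;
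- rating $-\sigma$ and inside $B$, with probability $\beta$;
- rating $-\sigma$ and outside $B$, with probability $(1-\theta)/2-\beta$.

These are valid probabilities for large $N$. The campaign runs independently with probability $p$. Given that it runs, an entry is observed with rating $\sigma$ with probability $p(1+\theta)/2$. It is observed with rating $-\sigma$ with probability

$$\beta+p\big((1-\theta)/2-\beta\big)=p(1+\theta)/2.$$

The data are then independent of $\sigma$. A learner that is not given $B$ outputs $-\sigma$ with conditional probability $1/2$.

Call an instance *good* if $|B|\le2\beta N$ and $\sigma\sum_jY_j\ge\theta N/2$. By Chebyshev's inequality, these conditions fail with probabilities at most $1/(\beta N)$ and $4/(\theta^2N)\le64p^3/(9L)$. Both are at most $1/8$ for large $N$.

So with probability at least $p/4$, the instance is good and the learner outputs $-\sigma$. Some fixed good instance must then have error probability at least $p/4=2\eta$. On that instance an error costs at least $\Delta\theta/2\ge3\Delta\beta/(8p)$. ∎

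### D. Proof of Theorem 5.3

The laws in Lemmas B.1 and B.3 are source-generated, so these lemmas give the lower bound.

For the upper bound we use the following inequality of Finner (1992). Let the $\xi_G$ be independent, and let each $f_j\ge0$ be a function of $(\xi_G)_{G\ni j}$. If the numbers $\alpha_j>0$ satisfy $\sum_{j\in G}\alpha_j\le1$ for every $G$, then

$$\mathbb E\prod_jf_j^{\alpha_j}\le\prod_j(\mathbb Ef_j)^{\alpha_j}.$$

Let $t$ minimize $F_{\mathcal C}(t)+2\ell^2tL$. Comparison with $t=0$ shows that $t\le N$, and the case $t=0$ is immediate as before. Use the notation of Appendix A with the loads $\kappa^{\mathcal C}$. Retained entries have $2^s\le N$, so they occupy at most $\ell$ levels.

Let $n(j)$ be the size of the cell containing $j$. List the level-$s$ entries of a group $G$ in reverse order of assignment. Just before the $i$th of them was assigned, $G$ had at least $i$ unassigned entries of that level. By the greedy rule, that entry has $n(j)\ge i$. The sum of $1/n(j)$ over the list is therefore at most $1+\log N\le\ell$. Hence the weights $\alpha_j=1/(\ell^2n(j))$, for $j\in K$, satisfy Finner's condition.

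Take $\lambda=1/(2\ell^2t)$. Since $n(j)/\hat P_j\le2\kappa^{\mathcal C}_j$, we have $|\lambda X_j/\alpha_j|\le1$ on $K$. Any random variable with $|Z|\le1$ satisfies

$$\log\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E(e^Z-1-Z)\le\mathbb EZ^2.$$

Apply Finner's inequality to $f_j=\exp(\lambda(X_j-\mathbb EX_j)/\alpha_j)$, and use $\mathbb EX_j^2\le(1+\gamma_j)/\hat P_j$. This gives

$$
\frac{\psi(\lambda)}\lambda\le\lambda\sum_{j\in K}\frac{\mathbb EX_j^2}{\alpha_j}\le\sum_{j\in K}(1+\gamma_j)\frac{\kappa_j^{\mathcal C}}t.
$$

So (6) holds for the cell loads. The last step of Appendix A now applies with $2\ell^2$ in place of $5r$. ∎
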